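# DIVER: Riemannian Non-Convex Variance Reduction with Half a Moment of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian variance reduction finds an ε-accurate solution with $\mathcal O(\varepsilon^{-3})$ stochastic gradients when these gradients are Lipschitz in mean square. We show that, for bounded gradients, a moment of order 1/2 of the per-sample Lipschitz constant is enough. Our method, Dyadic Importance-sampled VariancE Reduction (DIVER), estimates gradient differences at all dyadic time scales and learns which samples matter at each scale. It uses retraction, vector transport and the usual oracle, and it is not told the per-sample constants.

On a compact region of a $d$-dimensional manifold, its online IFO complexity is $\mathcal O(G\Lambda\Delta\varepsilon^{-3})+\tilde{\mathcal O}(d\varepsilon^{-8/3})$. Here $\Lambda$ is at most the mean-square Lipschitz constant, and also at most $(\mathbb E\sqrt{\ell})^2$ for per-sample constants $\ell$. If $\ell$ has only a $q$-th moment, the complexity is $\mathcal O(\varepsilon^{-\max\{3,\,4-2q\}})$. When $\ell$ is observable, the same rate holds independently of the dimension. A lower bound shows that this exponent, and hence the threshold $q=1/2$, is optimal among dimension-free guarantees.

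## 1. Introduction

We study the minimization of a smooth non-convex function over a Riemannian manifold $\mathcal M$,

$$\min_{x\in\mathcal M} f(x):=\mathbb E_{\omega\sim P}[f(x;\omega)].\tag{1}$$

In the finite-sum case, $P$ is uniform on $n$ components. In the online case, $P$ is arbitrary and is accessed by sampling.

Riemannian SGD (Bonnabel, 2013) solves (1) to accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-4})$ stochastic gradients. The recursive estimators SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018) lead to $\mathcal O(\varepsilon^{-3})$, also on manifolds (Zhou et al., 2021; Han & Gao, 2021). The SERENA framework of Liu et al. (2025) unifies these methods. For bounded stochastic gradients, its main result is a complexity of $\mathcal O(\min\{n^{1/2}\varepsilon^{-2},\varepsilon^{-3}\})$ for finite sums and $\mathcal O(\varepsilon^{-3})$ online.

These rates are proportional to a mean-square Lipschitz constant of the stochastic gradient. A small fraction of rough samples can make that constant large or infinite, even when $f$ is very smooth.

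Two lines of Euclidean work address this difficulty. Fradin et al. (2025) assume Lipschitz continuity in $q$-th moment, $1<q\le2$. Under finite variance they obtain the rate $\varepsilon^{-2-2/q}$, which tends to the SGD rate as $q\to1$. Importance sampling (Horváth & Richtárik, 2019; Tyurin et al., 2023) replaces the quadratic mean of known component constants by their arithmetic mean. Neither line of work goes below a first moment.

How much smoothness of the samples does the rate $\varepsilon^{-3}$ require? Our contributions are the following.

- We introduce a weighted smoothness condition. It follows from mean-square smoothness, and also from a finite half moment of the per-sample Lipschitz constants.
- We prove that DIVER has complexity $\mathcal O(\varepsilon^{-3})$ under this condition without knowing the weight (Theorem 5.3). The leading term contains neither a logarithm nor the dimension.
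- Under a $q$-th moment we obtain the exponent $\max\{3,4-2q\}$. With observable constants the bound is dimension-free, and it is matched by a lower bound for all randomized algorithms (Theorems 5.6 and 5.7).

| Method | Condition $\mathbb E\ell^q<\infty$ | Online IFO complexity |
|---|---|---|
| R-SGD | none | $\mathcal O(\varepsilon^{-4})$ |
| R-SRVRG, R-SVRRM (Liu et al., 2025) | $q\ge2$ | $\mathcal O(\varepsilon^{-3})$ |
| NSGD-MVR, Euclidean (Fradin et al., 2025) | $1<q\le2$ | $\mathcal O(\varepsilon^{-2-2/q})$ |
| **DIVER** | $q\ge1/2$ | $\mathcal O(\varepsilon^{-3})$ |
| **DIVER** | $0<q<1/2$ | $\mathcal O(\varepsilon^{-4+2q})$ |
| **Lower bound**, unrestricted dimension | $q>0$ | $\Omega(\varepsilon^{-\max\{3,4-2q\}})$ |

*Table 1.* Guarantees when $f$ is smooth, stochastic gradients are bounded, and sample $\omega$ has Lipschitz constant $\ell(\omega)$. The results for R-SGD and NSGD-MVR also hold for unbounded gradients of finite variance.

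## 2. Preliminaries

Let $R$ be a smooth retraction. Let $\mathcal T_{x,\xi}:\mathrm T_x\mathcal M\to\mathrm T_{R_x(\xi)}\mathcal M$ be a vector transport, which we take to be a linear isometry, as Liu et al. (2025) do. The change of a sample gradient over one step is

$$D(x,\xi;\omega)=\operatorname{grad}f(R_x(\xi);\omega)-\mathcal T_{x,\xi}\operatorname{grad}f(x;\omega).$$

**Definition 2.1.** A random point $x$ is *ε-accurate* if $\mathbb E\|\operatorname{grad}f(x)\|\le\varepsilon$. One call to the incremental first-order oracle (IFO) returns $f(x;\omega)$ and $\operatorname{grad}f(x;\omega)$ for one point and one sample, new or previously drawn. The *IFO complexity* is the expected number of calls.

### 2.1. Assumptions

**Assumption 2.2.**

1. The iterates stay in a set $\mathcal X\subset\mathcal M$, and the initial value of $f$ exceeds $\inf_{\mathcal X}f$ by at most $\Delta$.
2. On $\mathcal X$, the stochastic gradients are unbiased and $\|\operatorname{grad}f(x;\omega)\|\le G$.
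3. If $x,R_x(\xi)\in\mathcal X$, then $f(R_x(\xi))\le f(x)+\langle\operatorname{grad}f(x),\xi\rangle+\frac L2\|\xi\|^2$.

Liu et al. (2025) also make these assumptions. Throughout, $0<\varepsilon\le G$ and $h=\varepsilon/(4L)$.

**Assumption 2.3** (Weighted smoothness). There is a measurable $u(\omega)>0$ with $\mathbb Eu\le1$ such that

$$\mathbb E\left[\frac{\|D(x,\xi;\omega)\|^2}{u(\omega)^3}\right]\le\Lambda^2h^2\qquad\text{whenever }x,R_x(\xi)\in\mathcal X,\ \|\xi\|\le h.\tag{2}$$

**Proposition 2.4.** *Let Assumption 2.2 hold.*

*(a) If $\mathbb E\|D(x,\xi;\omega)\|^2\le\tilde L^2\|\xi\|^2$, then (2) holds with $\Lambda=\tilde L$.*

*(b) If $\|D(x,\xi;\omega)\|\le\ell(\omega)\|\xi\|$ with $\ell>0$, and $0<q\le1/2$, then (2) holds with $\Lambda=(\mathbb E\ell^q)^2(8GL/\varepsilon)^{1-2q}$.*

*Proof.* For (a), take $u\equiv1$. For (b), put $\ell'=\min\{\ell,2G/h\}$, so that $\|D\|\le\ell'h$ when $\|\xi\|\le h$. With $u=\sqrt{\ell'}/\mathbb E\sqrt{\ell'}$, the left side of (2) is at most $(\mathbb E\sqrt{\ell'})^4h^2$. Finally, $\sqrt{\ell'}\le\ell^q(2G/h)^{1/2-q}$. ∎

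*Remark 2.5.* Case (a) is the setting of SERENA, with $\tilde L=L_l+\theta G$ in its notation. Its Assumption 2.2(5) is printed with a first moment, but the proof of its Lemma 5.2 uses the second moment. We compare with the version used in that proof.

Condition (2) can hold when both versions fail. On the circle, add $\pm\sin(\lambda x)/\lambda$ to any smooth $f$, with a random sign and $\Pr(\lambda=k)\propto k^{-7/4}$ for integers $k\ge1$. Then $\mathbb E\sqrt\ell<\infty$, while $\mathbb E\|D(0,\xi;\omega)\|=\Omega(|\xi|^{3/4})$ as $\xi\to0$.

In the online case, DIVER rounds its iterates to a finite set.

**Definition 2.6.** An *$h$-grid* is a finite set $Y\subset\mathcal M$ containing the initial point, with $|Y|\ge2$, together with sets $\Xi(x)\subset\mathrm T_x\mathcal M$ for $x\in Y\cap\mathcal X$. We require that:

- $|\Xi(x)|\le|Y|$, and every $\xi\in\Xi(x)$ has $\|\xi\|\le h$ and $R_x(\xi)\in Y$;
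- for every $V\in\mathrm T_x\mathcal M$, some $\xi\in\Xi(x)$ has $\langle\xi,V\rangle\le-\frac h2\|V\|$.

If $\mathcal X$ is compact and $\dim\mathcal M=d$, such grids exist for all small $h$, with $|Y|=\mathcal O(h^{-d})$ (Lemma A.1). On a compact manifold, such as a Grassmannian, one can take $\mathcal X=\mathcal M$.

*Notations.* We write $\mu[\varphi]=\int\varphi\,d\mu$ and set

$$\rho_j=\frac{G}{2^j\Lambda h},\qquad b=\frac{8000\,G\Lambda h}{\varepsilon^2},\qquad\kappa=\frac G\varepsilon\max\Big\{1,\frac L\Lambda\Big\}.$$

Then $\kappa\ge1$ and $\rho_0\le4\kappa$. Numerical constants are not optimized.

## 3. Dyadic Importance-Sampled Gradient Estimator

Consider an outer loop with $m=2^J$ steps $x_{t+1}=R_{x_t}(\xi_t)$, $0\le t<m$. Let $U_0$ be the identity and $U_{t+1}=\mathcal T_{x_t,\xi_t}U_t$. We pull all gradients back to $\mathrm T_{x_0}\mathcal M$:

$$g_t(\omega)=U_t^{-1}\operatorname{grad}f(x_t;\omega).$$

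By isometry, $\|g_t\|\le G$ and $\|g_{t+1}-g_t\|=\|D(x_t,\xi_t;\cdot)\|$.

For $0\le j<J$, let $I_j$ be the set of odd multiples of $2^j$ in $\{1,\dots,m-1\}$. These sets partition $\{1,\dots,m-1\}$, and $|I_j|=m/2^{j+1}$. For $t\in I_j$, define

$$\delta_t=g_t-g_{t-2^j},\qquad a_t=\frac{\|\delta_t\|^2}{2^jG\Lambda h},\qquad\bar a_j=\frac1{|I_j|}\sum_{t\in I_j}a_t.$$

Fix a probability measure $\mu$ on samples and bounded positive weights $w_j(\omega)$. At time $t\in I_j$, draw a fresh Poisson batch $\mathcal B_t$ with intensity $b2^jw_j\,d\mu$. That is, its size is Poisson with mean $b2^j\mu[w_j]$, and its members are independent with law proportional to $w_j\,d\mu$. Starting from a vector $v_0$, the estimator is

$$v_t=v_{t-2^j}+\sum_{\omega\in\mathcal B_t}\frac{\delta_t(\omega)}{b2^jw_j(\omega)}.\tag{3}$$

The next step is any $\xi_t$ satisfying

$$\|\xi_t\|\le h,\qquad\langle\xi_t,U_tv_t\rangle\le-\tfrac h2\|v_t\|,\tag{4}$$

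for example a normalized gradient step.

The half moment arises as follows. Over a path of length $H$, the gradient of sample $\omega$ changes by at most $\min\{\ell(\omega)H,2G\}$. Balancing variance against cost gives this sample a weight proportional to that change divided by $\sqrt H$. The weight peaks near $H=G/\ell(\omega)$ and decays geometrically on both sides. Its sum over all dyadic $H$ is therefore $\mathcal O(\sqrt{G\ell(\omega)})$.

Nested reference points are due to Zhou, Xu & Gu (2018), and binary-tree gradient estimators appear in private optimization (Asi et al., 2021; Arora et al., 2023). Allocating samples across levels is the principle of multilevel Monte Carlo (Giles, 2008). In (3), the allocation depends jointly on the level and the sample.

## 4. The DIVER Algorithm for Riemannian Non-Convex Optimization

Since $u$ is unknown, DIVER keeps a pool of samples and learns their weights. After each outer loop, it evaluates the whole pool on one random interval per level. Square roots of accumulated squared magnitudes were used as sampling weights by Borsos et al. (2018), and are analogous to AdaGrad (Duchi et al., 2011).

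---

**Algorithm 1** DIVER

**Input:** initial point, $\varepsilon,G,L,\Lambda,\Delta$, and in the online case an $h$-grid $Y$.

1. Set $S=\lceil\rho_0^{2/3}\rceil$. Let $m=2^J$, with $J\ge0$ the least integer such that $Sm\ge32L\Delta/\varepsilon^2$.
2. For a finite sum, the pool consists of all $N=n$ components. Online, it consists of $N=\lceil1200\kappa^2\ln|Y|\rceil$ independent samples from $P$. Let $\mu$ be uniform on the pool.
3. **For** $s=1,\dots,S$:
   - For each $j<J$ and each $\omega$ in the pool, set $w_j^s(\omega)=\big(2^{-j/2}+\frac1S\sum_{r<s}\alpha_j^r(\omega)\big)^{1/2}$.
   - Compute $v_0=\mu[g_0]$. Take $m$ steps by (3) and (4) with weights $w_j^s$. Online, choose $\xi_t\in\Xi(x_t)$.
   - For each $j<J$, draw $\tau$ uniformly from $I_j$ and compute $\alpha_j^s(\omega)=a_\tau(\omega)$ for the whole pool.
   - Start the next loop at $x_m$.
4. **Output** a uniformly random one of the $Sm$ iterates with $t<m$, denoted $x_\zeta$.

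---

A superscript $s$ indicates the outer loop where needed.

## 5. Convergence Analysis for DIVER

We first state a bound that holds for any choice of weights. The proofs are in Appendix A.

**Theorem 5.1.** *Let Assumption 2.2 hold. Run $S$ outer loops of (3) and (4), where $m\ge1$ is the least power of two with $Sm\ge32L\Delta/\varepsilon^2$. Suppose $\mu$ is fixed before the run and $w_j^s$ is fixed before loop $s$. Put*

$$\mathcal V=\frac1S\sum_{s,j}\mathbb E\,\mu[\bar a_j^s/w_j^s],\qquad\mathcal W=\max_s\sum_j\mathbb E\,\mu[w_j^s],$$

$$\mathcal E=\max_{s,t}\mathbb E\Big[\|v_0^s-\mu[g_0^s]\|+\|\mu[\operatorname{grad}f(x_t^s;\cdot)]-\operatorname{grad}f(x_t^s)\|\Big].$$

*Then*

$$\mathbb E\|\operatorname{grad}f(x_\zeta)\|\le\frac\varepsilon2+3\mathcal E+3\varepsilon\sqrt{\mathcal V/16000},$$

*and the batches $\mathcal B_t$ use $\mathcal O(\mathcal WG\Lambda\Delta/\varepsilon^3)$ calls in expectation. In particular, $x_\zeta$ is ε-accurate if $\mathcal E\le\varepsilon/12$ and $\mathcal V\le108$.*

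### 5.1. Convergence with Unknown Weights

**Lemma 5.2.** *Under Assumptions 2.2 and 2.3, Algorithm 1 has $\mathcal E\le\varepsilon/12$, $\mathcal V\le108$ and $\mathcal W\le35$.*

This yields our main result.

**Theorem 5.3.** *Under Assumptions 2.2 and 2.3, Algorithm 1 returns an ε-accurate point. With absolute implied constants, its IFO complexity is*

$$\begin{cases}\mathcal O\Big(\dfrac{G\Lambda\Delta}{\varepsilon^3}+n\,\kappa^{2/3}\log\big(2+\tfrac{L\Delta}{\varepsilon^2}\big)\Big)&\text{(finite-sum)},\\[2ex]\mathcal O\Big(\dfrac{G\Lambda\Delta}{\varepsilon^3}+\kappa^{8/3}\log|Y|\,\log\big(2+\tfrac{L\Delta}{\varepsilon^2}\big)\Big)&\text{(online)}.\end{cases}$$

**Corollary 5.4.** *Let Assumption 2.2 hold with $\mathcal X$ compact. Suppose $\|D(x,\xi;\omega)\|\le\ell(\omega)\|\xi\|$ and $\mathbb E\ell^q<\infty$. Given only an upper bound on this moment, DIVER has the following online complexity as $\varepsilon\to0$:*

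$$\begin{cases}\mathcal O\big(G\Delta(\mathbb E\sqrt\ell)^2\varepsilon^{-3}\big)+\tilde{\mathcal O}(d\varepsilon^{-8/3}),&q\ge1/2,\\[1ex]\mathcal O\big(G\Delta(\mathbb E\ell^q)^2(GL)^{1-2q}\varepsilon^{-4+2q}\big)+\tilde{\mathcal O}(d\varepsilon^{-8/3}),&q<1/2.\end{cases}$$

*The moments in the display stand for the bounds supplied to the algorithm. The notation $\tilde{\mathcal O}$ hides $\log^2(1/\varepsilon)$ and fixed problem constants.*

*Remark 5.5.* Under the assumptions of SERENA, one may take $\Lambda=\tilde L$ and recover the order $\varepsilon^{-3}$. The best $\Lambda$ can be much smaller. If a fraction $p$ of the samples has constant $\ell_1$ and the rest have constant $\ell_0$, the quadratic mean is at least $\sqrt p\,\ell_1$, whereas $(\mathbb E\sqrt\ell)^2\le2\ell_0+2p^2\ell_1$. In Remark 2.5, $\tilde L$ is infinite and DIVER still needs only $\mathcal O(\varepsilon^{-3})$ calls.

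Our leading term contains $G$ where mean-square analyses have the noise level $\sigma\le G$. We do not improve the branch $n^{1/2}\varepsilon^{-2}$ for small finite sums.

### 5.2. Convergence with Known Weights

Sometimes $u(\omega)$ can be evaluated without an IFO call. This is the case when $u\equiv1$, or when $\ell(\omega)$ can be read from the data and its law is known. Then no pool, grid or compactness is needed.

**Theorem 5.6.** *Let Assumptions 2.2 and 2.3 hold with $u$ known. In Theorem 5.1, take $S=1$, $\mu=P$ and $w_j=\min\{\sqrt{\rho_j},\,u^2/\sqrt{\rho_j}\}$. Let $v_0$ be the average of $\lceil144G^2/\varepsilon^2\rceil$ independent sample gradients. Then the output is ε-accurate, and the IFO complexity is*

$$\mathcal O\big(G^2\varepsilon^{-2}+G\Lambda\Delta\,\varepsilon^{-3}\big).$$

The batches can be generated by rejection from $P$, since $w_j\le\sqrt{\rho_j}$. Rejected draws require no gradients.

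### 5.3. Lower Bound

In this subsection $\mathcal M=\mathcal X$ is Euclidean, with $R_x(\xi)=x+\xi$ and the identity transport. Algorithms may be randomized and may query arbitrary points. They may also know $P$ and $\ell$ and choose $\omega$ freely.

**Theorem 5.7.** *There are absolute constants $c,C_0>0$ with the following property. Suppose $C_0\varepsilon^2\le L\Delta\le G^2/C_0$ and $C_0\varepsilon/G\le p\le1$. Consider instances of any dimension that satisfy Assumption 2.2, with $\ell=GL/\varepsilon$ on a set of probability $p$ and $\ell=L/2$ elsewhere. Every algorithm that is ε-accurate on all these instances has worst-case IFO complexity at least*

$$c\,p^2G^2L\Delta\,\varepsilon^{-4}.$$

**Corollary 5.8.** *Fix $G,L,\Delta$ with $L\Delta\le G^2/C_0$, and let $\varepsilon$ be small. Over instances of unrestricted dimension:*

*(a) for every $\Lambda\in[L,GL/\varepsilon]$, the complexity under Assumptions 2.2 and 2.3 is $\Omega(G\Lambda\Delta\varepsilon^{-3})$;*

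*(b) for every fixed $q>0$, the complexity under Assumption 2.2 and $\mathbb E\ell^q\le L^q$ is $\Omega(\varepsilon^{-\max\{3,4-2q\}})$.*

The construction uses the chain technique of Carmon et al. (2020) and a smooth progress indicator like that of Arjevani et al. (2023). Spreading a hidden direction over many samples is the idea behind the lower bound of Peng et al. (2026) for equally smooth finite sums. The case $q\ge1/2$ of (b) is close to these works. The range $q<1/2$ is what identifies the threshold.

## 6. Conclusion

For bounded stochastic gradients, the rate $\varepsilon^{-3}$ of Riemannian variance reduction holds with half a moment of per-sample smoothness. It can be attained without knowing which samples are rough.

Two questions remain open. We do not know whether the term $\tilde{\mathcal O}(d\varepsilon^{-8/3})$ paid for learning the weights can be reduced. Also, our hard instances have growing dimension, so they do not exclude faster rates on a fixed manifold. Our results concern oracle calls only, and do not count the work of maintaining the weights, the maps $U_t$ or the rounding.

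# A. Missing Proofs

## A.1. Useful Lemmas

**Lemma A.1.** *If $\mathcal X$ is compact, then for all small $h$ there is an $h$-grid with $|Y|\le C_{\mathcal X}h^{-d}$.*

*Proof.* We have $\mathrm DR_x(0)=\mathrm{Id}$. By compactness and the inverse function theorem, there is a radius, uniform in $x\in\mathcal X$, on which $R_x$ is injective and 2-Lipschitz. Its inverse is defined and 2-Lipschitz on a geodesic ball about $x$, again of uniform radius.

Let $Y$ be an $(h/8)$-net of a compact neighbourhood of $\mathcal X$, of size $\mathcal O(h^{-d})$, with the initial point added. Put $\Xi(x)=\{\xi:\|\xi\|\le h,\ R_x(\xi)\in Y\}$. For small $h$, injectivity gives $|\Xi(x)|\le|Y|$.

Given a unit vector $V$, choose $y\in Y$ within $h/8$ of $R_x(-3hV/4)$. Then $\xi=R_x^{-1}(y)$ is within $h/4$ of $-3hV/4$. Hence $\|\xi\|\le h$ and $\langle\xi,V\rangle\le-h/2$. ∎

**Lemma A.2.** *In one outer loop, let $A(\omega)=\frac1m\sum_{t<m}\|D(x_t,\xi_t;\omega)\|^2/(\Lambda h)^2$. For $t\in I_j$,*

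$$a_t\le4\rho_j,\qquad\bar a_j\le2A/\rho_j.\tag{5}$$

*Moreover, for every $z>0$,*

$$\sum_{j:\rho_j\le z}\rho_j^{1/2}\le4z^{1/2},\qquad\sum_{j:\rho_j>z}\rho_j^{-1/2}\le4z^{-1/2}.\tag{6}$$

*Proof.* The first bound follows from $\|\delta_t\|\le2G$. Each $\delta_t$ is a sum of $2^j$ consecutive increments, and distinct $t\in I_j$ use disjoint increments. By Cauchy–Schwarz, $\sum_{t\in I_j}\|\delta_t\|^2\le2^jmA\Lambda^2h^2$. Dividing by $|I_j|2^jG\Lambda h$ gives the second bound. The sums in (6) are geometric with ratio $2^{-1/2}$. ∎

The next lemma is the usual AdaGrad inequality with a one-step delay.

**Lemma A.3.** *Let $z_1,\dots,z_S\in[0,M]$ have sum $Z$. Let $w_1>0$ and $w_{s+1}=(w_s^2+z_s)^{1/2}$. Then*

$$\sum_sz_s/w_s\le2\sqrt Z+\min\{Z,M\}/w_1.$$

*Proof.* We have $z_s/w_{s+1}\le2(w_{s+1}-w_s)$, and these bounds sum to at most $2\sqrt Z$. The remainders satisfy $z_s(w_s^{-1}-w_{s+1}^{-1})\le\min\{Z,M\}(w_s^{-1}-w_{s+1}^{-1})$, which telescopes. ∎

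## A.2. The Proofs in Section 5

### A.2.1. The proof of Theorem 5.1

Let $e_t=U_tv_t-\operatorname{grad}f(x_t)$. By (4),

$$\langle\operatorname{grad}f(x_t),\xi_t\rangle\le-\tfrac h2\|v_t\|+h\|e_t\|\le-\tfrac h2\|\operatorname{grad}f(x_t)\|+\tfrac{3h}2\|e_t\|.$$

Apply Assumption 2.2(3) and sum over all $Sm$ steps to obtain

$$\mathbb E\|\operatorname{grad}f(x_\zeta)\|\le\frac{2\Delta}{Smh}+Lh+\frac3{Sm}\sum_{s,t}\mathbb E\|e_t^s\|.\tag{7}$$

Each of the first two terms is at most $\varepsilon/4$.

For $t\in I_j$, put $\eta_t=v_t-v_{t-2^j}-\mu[\delta_t]$. The function $\delta_t$ is determined before $\mathcal B_t$ is drawn. Condition on the past, including $\mu$. By the mean and variance formulas for a compound Poisson sum, $\eta_t$ has mean zero and second moment

$$\mu\left[\frac{\|\delta_t\|^2}{b2^jw_j}\right]=\frac{\varepsilon^2}{8000}\,\mu[a_t/w_j].$$

Let $Z_t=(v_t-\mu[g_t])-(v_0-\mu[g_0])$. Then $Z_0=0$ and $Z_t=Z_{t-2^j}+\eta_t$. Thus $\eta_t$ occurs in exactly the $2^j$ vectors $Z_t,\dots,Z_{t+2^j-1}$. Martingale differences are orthogonal and $2^j|I_j|=m/2$, so

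$$\frac1{Sm}\sum_{s,t}\mathbb E\|Z_t^s\|^2=\frac{\varepsilon^2\mathcal V}{16000}.$$

Since $\mathbb E\|e_t^s\|\le\mathcal E+\mathbb E\|Z_t^s\|$, Jensen's inequality and (7) give the gradient bound. The final assertion uses $3\sqrt{108/16000}<1/4$.

Each batch member costs two calls. Loop $s$ therefore spends, in expectation,

$$\sum_j2|I_j|\,b2^j\,\mathbb E\mu[w_j^s]\le mb\mathcal W$$

calls on batches. There are no batches if $m=1$. Otherwise, minimality of $m$ gives $Sm\le64L\Delta/\varepsilon^2=16\Delta/(\varepsilon h)$. Hence $Smb\mathcal W=\mathcal O(\mathcal WG\Lambda\Delta/\varepsilon^3)$. ∎

### A.2.2. The proof of Lemma 5.2

**Step 1: one member of the pool.** Write $\mathbb E'$ for expectation conditional on the pool. Fix a member $\omega$ and define

$$\hat\alpha_j=\frac1S\sum_s\alpha_j^s(\omega),\qquad\bar A(\omega)=\mathbb E'\Big[\frac1S\sum_sA^s(\omega)\Big].$$

Given the history before the indices $\tau$ of loop $s$ are drawn, $w_j^s$ is fixed and $\alpha_j^s$ has mean $\bar a_j^s$. Together with (5), this gives

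$$\mathbb E'[\bar a_j^s/w_j^s]=\mathbb E'[\alpha_j^s/w_j^s],\qquad\mathbb E'\hat\alpha_j\le\min\{4\rho_j,\,2\bar A/\rho_j\}.\tag{8}$$

Apply Lemma A.3 with $z_s=\alpha_j^s/S$, $M=4\rho_j/S$ and $w_1=2^{-j/4}$:

$$\frac1S\sum_s\frac{\alpha_j^s}{w_j^s}\le2\sqrt{\hat\alpha_j}+2^{j/4}\min\{\hat\alpha_j,\,4\rho_j/S\}.\tag{9}$$

For the first term, use Jensen's inequality, (8), and (6) with $z=\bar A^{1/2}$. The case $\bar A=0$ is trivial. We get

$$\sum_j\mathbb E'\sqrt{\hat\alpha_j}\le(8+4\sqrt2)\bar A^{1/4}\le14\bar A^{1/4}.\tag{10}$$

For the second term, concavity of the minimum and $S\ge\rho_0^{2/3}$ give

$$\mathbb E'\min\Big\{\hat\alpha_j,\frac{4\rho_j}S\Big\}\le\Big(\frac{2\bar A}{\rho_j}\Big)^{1/4}\Big(\frac{4\rho_j}S\Big)^{3/4}\le\frac{4\bar A^{1/4}\rho_j^{1/2}}{S^{3/4}}\le4\bar A^{1/4}2^{-j/2}.$$

Since $\sum_j2^{-j/4}<6.5$, the conditional expectation of (9), summed over $j$, is at most $(28+26)\bar A^{1/4}$. Also $w_j^s\le2^{-j/4}+\sqrt{\hat\alpha_j}$, so (10) bounds the weights. Averaging over the pool yields

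$$\mathcal V\le54\Gamma,\qquad\mathcal W\le7+14\Gamma,\qquad\text{where }\Gamma=\mathbb E\,\mu[\bar A^{1/4}].$$

It remains to prove $\Gamma\le2$ and $\mathcal E\le\varepsilon/12$. For any positive function $\tilde u$ of the sample, Hölder's inequality gives

$$\Gamma\le\big(\mathbb E\mu[\bar A/\tilde u^3]\big)^{1/4}\big(\mathbb E\mu[\tilde u]\big)^{3/4}.\tag{11}$$

**Step 2: finite sums.** Here $\mu=P$, so $\mathcal E=0$. Condition (2) gives $\mu[A^s/u^3]\le1$ along every trajectory. Taking $\tilde u=u$ in (11) shows $\Gamma\le1$.

**Step 3: online problems.** The trajectory now depends on the pool, so we bound maxima over the grid.

Take $\tilde u=\max\{u,1\}$, so that $\mathbb E\mu[\tilde u]\le2$. There are at most $|Y|^2$ possible moves $(x,\xi)$ with both endpoints in $\mathcal X$. For each of them, the function

$$\varphi_{x,\xi}(\omega)=\frac{\|D(x,\xi;\omega)\|^2}{\tilde u(\omega)^3\Lambda^2h^2}$$

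takes values in $[0,M]$ with $M=4\rho_0^2$, and has mean at most 1 by (2).

The inequality $e^z\le1+(e-1)z$ on $[0,1]$ and independence imply

$$\mathbb E\exp(N\mu[\varphi_{x,\xi}]/M)\le\exp((e-1)N/M).$$

Sum over the moves and apply Jensen's inequality:

$$\mathbb E\max_{x,\xi}\mu[\varphi_{x,\xi}]\le e-1+\frac{8\rho_0^2\ln|Y|}N\le e-1+\frac{128}{1200}<2.$$

Along every trajectory, $\mu[A^s/\tilde u^3]$ is at most this maximum. Thus (11) gives $\Gamma\le2$.

For $y\in Y\cap\mathcal X$, let $\psi_y=\|\mu[\operatorname{grad}f(y;\cdot)]-\operatorname{grad}f(y)\|$. Then $\mathbb E\psi_y\le G/\sqrt N$, and replacing one pool member changes $\psi_y$ by at most $2G/N$. The bounded-differences inequality gives

$$\mathbb Ee^{z(\psi_y-\mathbb E\psi_y)}\le e^{z^2G^2/(2N)}\qquad\text{for all real }z.$$

Summing over $y$ and optimizing $z$, we obtain

$$\mathcal E\le\mathbb E\max_y\psi_y\le\frac{G(1+\sqrt{2\ln|Y|})}{\sqrt N}\le2G\sqrt{\frac{2\ln|Y|}N}\le\frac\varepsilon{12}.\qquad∎$$

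### A.2.3. The proof of Theorem 5.3 and Corollary 5.4

Theorem 5.1 and Lemma 5.2 give the accuracy and the cost of the batches. Computing $v_0$ and the $\alpha_j^s$ takes at most $SN(1+2J)$ further calls. Since $S=\mathcal O(\kappa^{2/3})$ and $1+J=\mathcal O(\log(2+L\Delta/\varepsilon^2))$, the theorem follows.

For the corollary, choose $\Lambda$ by Proposition 2.4(b) with exponent $\min\{q,1/2\}$. For $q\ge1/2$, note that $(\mathbb E\sqrt\ell)^2\le(\mathbb E\ell^q)^{1/q}$. Then $\kappa=\mathcal O(1/\varepsilon)$, and Lemma A.1 gives $\log|Y|=\mathcal O(d\log(1/\varepsilon))$ for small $\varepsilon$. ∎

### A.2.4. The proof of Theorem 5.6

The initial batch gives $\mathcal E\le\varepsilon/12$. We have $w_j=\sqrt{\rho_j}$ when $\rho_j\le u^2$, and $w_j=u^2/\sqrt{\rho_j}$ otherwise. By (5) and (6), $\sum_jw_j\le8u$ and

$$\sum_j\frac{\bar a_j}{w_j}\le\sum_{\rho_j\le u^2}4\sqrt{\rho_j}+\sum_{\rho_j>u^2}\frac{2A}{u^2\sqrt{\rho_j}}\le16u+\frac{8A}{u^3}.$$

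Integrating against $P$ and using (2) gives $\mathcal W\le8$ and $\mathcal V\le24$. Theorem 5.1 completes the proof. ∎

### A.2.5. The proof of Theorem 5.7

**Construction.** Fix positive integers $T,k,r$. The variable is $y=(y_1,\dots,y_T)$, where $y_t=(y_{t1},\dots,y_{tk})$ and $y_{ti}\in\mathbb R^r$. The initial point is $0$. Draw hidden vectors $\theta_{ti}$ independently and uniformly from the standard basis of $\mathbb R^r$. Then $\theta_t=k^{-1/2}(\theta_{t1},\dots,\theta_{tk})$ is a unit vector.

Fix the following smooth functions:

- a nondecreasing $\chi:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$;
- the bump $B(z)=1-\chi((16\|z\|^2-1)/3)$, equal to 1 for $\|z\|\le1/4$ and to 0 for $\|z\|\ge1/2$;
- $\varrho:[0,\infty)\to[0,3]$ with $\varrho(a)=a$ on $[0,2]$ and $0\le\varrho'\le1$.

Let $Q(z)=\int_0^{\|z\|}\varrho$ and $\Pi(z)=\nabla Q(z)=\varrho(\|z\|)z/\|z\|$. The map $\Pi$ is 1-Lipschitz, has norm at most 3, and is the identity on the ball of radius 2.

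Set $\gamma_0=1$, and for $1\le t\le T$ put

$$M_t=\frac1k\sum_iB(\sqrt k\,y_{ti}-\theta_{ti}),\qquad\gamma_t=\chi(4M_t-2),$$

$$\beta_t=\chi(4M_t-1),\qquad\Theta_t=1-\chi\Big(\sum_{t'\ge t}\beta_{t'}^2\Big).$$

Define

$$F=\sum_t\big[Q(y_t)-\gamma_{t-1}\big(3+\langle\theta_t,\Pi(y_t)\rangle\big)\big],\qquad H_i=-\sum_t\gamma_{t-1}\Theta_t\langle\theta_{ti},\Pi(y_t)_i\rangle,$$

$$F_0=F-k^{-1/2}\sum_iH_i=\sum_t\big[Q(y_t)-3\gamma_{t-1}-\gamma_{t-1}(1-\Theta_t)\langle\theta_t,\Pi(y_t)\rangle\big].$$

Sample $0$ has probability $1-p$ and loss $F_0$. Each sample $i\in\{1,\dots,k\}$ has probability $p/k$ and loss $F_i=F_0+(\sqrt k/p)H_i$. The mean loss is $F$. Since $F(0)\le0$ and $F\ge-6T$, its initial gap is at most $6T$.

**Derivative bounds.** The gradient of $M_t$ has $k$ orthogonal blocks of norm $\mathcal O(k^{-1/2})$, and its Hessian is block diagonal with bounded blocks. So $M_t$, $\beta_t$ and $\gamma_t$ have first and second derivatives bounded by absolute constants.

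The same holds for $\Theta_t$. Its derivatives vanish unless $\sum_{t'\ge t}\beta_{t'}^2\le1$. On that set, this sum has a bounded gradient, because the $\nabla\beta_{t'}$ are orthogonal. It also has a bounded block-diagonal Hessian.

Each summand of $F$ has bounded first and second derivatives and involves only two consecutive blocks $y_t$. Moreover, $\gamma_t>0$ implies $\beta_t=1$ for $t\ge1$, so the open sets $\{\gamma_{t-1}\Theta_t\ne0\}$ are pairwise disjoint. On each of them, $H_i$ and $k^{-1/2}\sum_iH_i$ reduce to a single term of the sum over $t$. Outside their union both functions vanish. By continuity of the derivatives, there is an absolute $C\ge1$ such that, everywhere,

$$\|\nabla F_0\|\le C\sqrt T,\qquad\|\nabla^2F\|,\ \|\nabla^2F_0\|,\ \|\nabla H_i\|,\ \|\nabla^2H_i\|\le C.\tag{12}$$

**A small gradient forces $\gamma_T=1$.** Suppose $\|\nabla F(y)\|\le1/10$, and assume inductively that $\gamma_{t-1}=1$. The coefficient of $\gamma_t$ in $F$ is nonpositive, and $B$ is radially nonincreasing. Hence

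$$\nabla_{y_t}F=\Pi(y_t)-\mathrm D\Pi(y_t)\theta_t+\big(\nu_i(y_{ti}-k^{-1/2}\theta_{ti})\big)_{i\le k},$$

where $\nu_i\ge0$, and $\nu_i=0$ unless $\|\sqrt k\,y_{ti}-\theta_{ti}\|\le1/2$.

Suppose first that $\|y_t\|>2$. Let $y'$ be $y_t$ with the blocks having $\nu_i>0$ set to zero. The removed part has norm at most $3/2$, so $\|y'\|/\|y_t\|\ge\sqrt7/4$. The inner product of $\nabla_{y_t}F$ with $y'/\|y'\|$ is then at least $\sqrt7/2-1>1/10$, a contradiction.

Therefore $\|y_t\|\le2$, and block $i$ of $\nabla_{y_t}F$ equals $(1+\nu_i)(y_{ti}-k^{-1/2}\theta_{ti})$. It follows that

$$\frac1k\sum_i\|\sqrt k\,y_{ti}-\theta_{ti}\|^2\le\frac1{100}.$$

At most a fraction $0.16$ of these distances exceed $1/4$. So $M_t\ge0.84$ and $\gamma_t=1$, which completes the induction.

**Information revealed by the oracle.** Define an auxiliary oracle that proceeds in stages $t=1,\dots,T$. In stage $t$, a query to sample $i\ge1$ releases $\theta_{ti}$. Every query in this stage is answered from the formulas above, with $\beta_{t'}$ and $\gamma_{t'}$ replaced by zero for all $t'\ge t$. Once at least $k/4$ vectors of the stage have been released, the rest of them are released and the next stage begins. Each stage thus takes at least $k/4$ queries.

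After the replacement, $\Theta_{t'}=1$ for $t'\ge t$. So $F_0$ involves only hidden vectors of earlier stages, and $H_i$ involves only those and $\theta_{ti}$. Consequently, given the auxiliary transcript, the unreleased vectors remain uniformly distributed.

Call a query or output point *lucky* if $\|\sqrt k\,y_{t'i}-\theta_{t'i}\|\le1/2$ for some $\theta_{t'i}$ that is unreleased when the point is proposed. Balls of radius $1/2$ about distinct basis vectors are disjoint. In the auxiliary run, each point is therefore lucky with probability at most $kT/r$. Take $r=4kT(kT+1)$. With probability at least $3/4$, none of the first $\lceil kT/4\rceil$ proposed points is lucky.

Near a point proposed in stage $t$ that is not lucky, $M_{t'}<1/4$ for all $t'\ge t$. The true and auxiliary answers then coincide. Hence, if the algorithm stops after fewer than $kT/4$ queries without a lucky point, its output has $\gamma_T=0$ and $\|\nabla F\|>1/10$.

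Suppose its expected number of calls is at most $kT/20$ on every instance. By Markov's inequality, it makes $kT/4$ or more calls with probability at most $1/5$. So $\|\nabla F\|>1/10$ at its output with probability greater than $1/2$. For some fixed choice of the hidden vectors, therefore, $\mathbb E\|\nabla F\|>1/20$.

**Scaling.** Put $f(x;i)=20\varepsilon\lambda F_i(x/\lambda)$, with

$$\lambda=\frac{40C\varepsilon}L,\qquad T=\Big\lfloor\frac{L\Delta}{4800C\varepsilon^2}\Big\rfloor,\qquad k=\Big\lfloor\Big(\frac{pG}{40C\varepsilon}\Big)^2\Big\rfloor.$$

With $C_0=4800C$, we have $T,k\ge1$. The initial gap is at most $120\varepsilon\lambda T\le\Delta$. By (12):

- $f$ and sample $0$ are $L/2$-smooth;
- the other samples have smoothness at most $\frac L2(1+\sqrt k/p)\le GL/\varepsilon$;
- every sample gradient has norm at most $20\varepsilon C(\sqrt T+\sqrt k/p)\le G/2+G/2$.

The instance belongs to the stated class, and the output above has $\mathbb E\|\nabla f\|>\varepsilon$. An ε-accurate algorithm must therefore use more than $kT/20=\Omega(p^2G^2L\Delta\varepsilon^{-4})$ calls on some instance. ∎

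### A.2.6. The proof of Corollary 5.8

(a) Take $p=\frac14\sqrt{\Lambda\varepsilon/(GL)}$. Then

$$\mathbb E\sqrt\ell\le\sqrt{L/2}+\sqrt\Lambda/4\le\sqrt\Lambda,$$

so Proposition 2.4(b) gives Assumption 2.3. Theorem 5.7 yields $\Omega(G\Lambda\Delta\varepsilon^{-3})$.

(b) For $q\le1/2$, take $p=(1-2^{-q})(\varepsilon/G)^q$. Then

$$\mathbb E\ell^q\le(L/2)^q+p(GL/\varepsilon)^q=L^q,$$

and the bound is $\Omega(\varepsilon^{-4+2q})$. For $q>1/2$, apply Theorem 5.7 with $p=1$ and with $\varepsilon L/G$ in place of $L$. All samples are then $L$-smooth, and the bound is $\Omega(GL\Delta\varepsilon^{-3})$.

In each case, the hypotheses of Theorem 5.7 hold for all sufficiently small $\varepsilon$. ∎
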